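\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rems}{Remarks}
\newcommand{\K}{\mathscr K}
\DeclareMathOperator{\Inv}{Inv}

\begin{document}
\title{Which local aggregation rules are logical?\\
A short proof of Polyakov's classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider local, unanimous rules for aggregating pairwise choices on a finite set of at least five alternatives. Polyakov proved that such a rule has a nontrivial symmetric class of invariant sets exactly when it is neutral, and exactly when it has the same invariant sets as one of four explicit ternary rules. We give a short, self-contained proof of his theorem. It uses minimal forbidden patterns and a counting argument in place of clone theory and Post's classification.
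\end{abstract}

\section{Introduction}

This paper concerns aggregation rules that preserve a nontrivial domain together with all its copies under relabelling of the alternatives. Guided by Tarski's invariance criterion, Polyakov \cite{Polyakov} calls these rules \emph{logical}. He classifies the local logical rules for pairwise choice on a finite set of at least five alternatives (Theorem~\ref{Th1} below). His proof, the only one we know, follows the clone approach of Shelah \cite{Shelah}; see also \cite{PolyakovClones}, and \cite{PolyakovShamolin} for earlier reductions to the majority and counting-out rules. It passes through a classification of symmetric conservative $2$-clones, and it quotes both an interpolation fact from \cite{Shelah} and Post's classification of Boolean clones \cite{Post}.

We prove the whole theorem without these three ingredients and without quoting any other result. The argument rests on two observations. First, a nontrivial invariant set forces an inclusion between the families of winning coalitions of two different pairs. Summing over all relabellings turns this inclusion into an equality, and one transposition with a fifth alternative then gives neutrality. Second, a set closed under majority is described by forbidden patterns on at most two pairs. A forbidden pattern on two pairs leaves only three others, so it suffices to consider three groups of agents. The neutral rules to which this reasoning does not apply are sums modulo $2$.

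Several of the tools are borrowed. Minimal forbidden patterns are the critical families of Nehring and Puppe \cite{NehringPuppe} and the minimally infeasible partial evaluations of Dokow and Holzman \cite{DokowHolzman}. The inclusion they force (Proposition~\ref{PropInclusion}) is a standard step in those works, and the special role of sums modulo $2$ is also familiar from \cite{DokowHolzman}. The bound on forbidden patterns under majority is the argument of Baker and Pixley \cite{BakerPixley}; related interpolation arguments appear in \cite[Sect.~4]{PolyakovClones}. Our contribution is the short route from these tools to the theorem, namely Proposition~\ref{PropFive} and the proof of Theorem~\ref{Th2}.

\section{General setting}

We use the model $\mathfrak C_2(A)$ of \cite{Polyakov}. Throughout, $A$ is a finite set of at least two alternatives, $S_A$ is its permutation group, and $B$ is the set of two-element subsets of $A$, which we call \emph{pairs}. The set $C$ consists of all \emph{choice functions}, i.e., maps $c:B\to A$ with $c(b)\in b$ for all $b\in B$. A linear order $\prec$ on $A$ gives the function $c_\prec$ that selects the $\prec$-first element of each pair; functions of this form are \emph{rational}. For $\sigma\in S_A$, $c\in C$ and $D\subseteq C$, put
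$$
c_\sigma(b)=\sigma^{-1}(c(\sigma b)),\qquad D_\sigma=\{d_\sigma: d\in D\}.
$$

\begin{definition}
A set $D\subseteq C$ is \emph{trivial} if it is empty\footnote{Definition 4 of \cite{Polyakov} has ``$C$ is empty'' here. This is a misprint: $C$ is never empty, and on the literal reading the class $\{\emptyset\}$ would make every rule logical.} or consists of all functions that agree with a fixed $d\in C$ on a fixed $X\subseteq B$. A class $\mathscr D\subseteq\mathscr P(C)$ is
\begin{enumerate}
\item \emph{nontrivial} if some member of $\mathscr D$ is not trivial,
\item \emph{symmetric} if $D_\sigma\in\mathscr D$ whenever $D\in\mathscr D$ and $\sigma\in S_A$,
\item \emph{rational} if its members contain only rational functions.
\end{enumerate}
\end{definition}

\begin{definition}
An \emph{aggregation rule} for the set of agents $E_n=\{1,\ldots,n\}$ is a map $f:C^n\to C$ with $f(c,\ldots,c)=c$ for all $c\in C$ (unanimity). It is
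\begin{enumerate}
\item \emph{local} if, for each $b\in B$, the value $f(c_1,\ldots,c_n)(b)$ depends only on $c_1(b),\ldots,c_n(b)$,
\item \emph{neutral} if $f_\sigma=f$ for all $\sigma\in S_A$, where $f_\sigma(c^1,\ldots,c^n)=(f(c^1_\sigma,\ldots,c^n_\sigma))_{\sigma^{-1}}$.
\end{enumerate}
The rule $f$ \emph{preserves} $D\subseteq C$, and $D$ is \emph{invariant} for $f$, if $f(D^n)\subseteq D$. We write $\Inv f$ for the class of all such $D$. Rules $f$ and $g$ are \emph{invariantly equivalent} if $\Inv f=\Inv g$.
\end{definition}

A local rule $f$ is described by its families of \emph{winning} coalitions. For distinct $x,y\in A$, the family $\K(x,y)\subseteq\mathscr P(E_n)$ is defined by
$$
f(c_1,\ldots,c_n)(\{x,y\})=x\iff\{i: c_i(\{x,y\})=x\}\in\K(x,y).
$$
Unanimity gives $E_n\in\K(x,y)$, so $f$ follows the agents on any pair on which they all agree. Since exactly one of $x,y$ is selected,
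\begin{equation}\label{dual}
S\in\K(y,x)\iff E_n\setminus S\notin\K(x,y).
\end{equation}
The following fact is standard.

\begin{prop}\label{PropNeutral}
A local rule $f$ is neutral if and only if all the families $\K(x,y)$ coincide.
\end{prop}
\begin{proof}
By the definitions, $f_\sigma$ selects $\sigma x$ from $\{\sigma x,\sigma y\}$ exactly when the set of agents who do so lies in $\K(x,y)$. Thus $f_\sigma=f$ means that $\K(\sigma x,\sigma y)=\K(x,y)$ for all $x\neq y$. It remains to note that $S_A$ is transitive on ordered pairs of distinct alternatives.
\end{proof}

For a local neutral rule $f$, we denote the common family by $\K_f$.

\section{The classification: logicality and neutrality}

The easy direction needs only the following special case of \cite[Proposition 2]{Polyakov}.

\begin{prop}\label{PropOpposite}
Let $|A|\geq3$, and let $\mathscr D_0$ be the class of all sets $\{c_\prec,c_\succ\}$, where $\prec$ is a linear order on $A$ and $\succ$ is its reverse. Then $\mathscr D_0$ is nontrivial, symmetric and rational, and $\mathscr D_0\subseteq\Inv f$ for every local neutral rule $f$.
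\end{prop}
\begin{proof}
The class is symmetric and rational by construction. The functions $c_\prec$ and $c_\succ$ differ on every pair, so the only trivial set containing both is $C$, which has more than two elements. Now let the agents in $S$ submit $c_\prec$ and the others submit $c_\succ$. On every pair, the choice of $c_\prec$ is supported by exactly $S$. So the outcome is $c_\prec$ if $S\in\K_f$, and $c_\succ$ otherwise.
\end{proof}

Let $\delta$ (a dictatorship), $\nu$, $\lambda$ (the counting-out rule) and $\mu$ (majority) be the ternary local neutral rules with
\begin{align*}
\K_\delta&=\{\{1\},\{1,2\},\{1,3\},E_3\},&
\K_\nu&=\{\{2\},\{3\},\{2,3\},E_3\},\\
\K_\lambda&=\{\{1\},\{2\},\{3\},E_3\},&
\K_\mu&=\{\{1,2\},\{1,3\},\{2,3\},E_3\}.
\end{align*}

\begin{theorem}[Polyakov {\cite[Theorem 1]{Polyakov}}]\label{Th1}
Suppose that $5\leq|A|<\omega$ and that $f:C^n\to C$ is a local aggregation rule. The following are equivalent:
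\begin{enumerate}
\item[\rm(i)] $\Inv f$ contains a nontrivial symmetric rational class,
\item[\rm(ii)] $\Inv f$ contains a nontrivial symmetric class,
\item[\rm(iii)] $f$ is neutral,
\item[\rm(iv)] $f$ is invariantly equivalent to $\delta$, $\nu$, $\lambda$ or $\mu$.
\end{enumerate}
\end{theorem}

\begin{rems}~
\begin{enumerate}
\item The bound $|A|\geq5$ cannot be lowered, as the examples in \cite{Polyakov} show. We use its full strength once, to find an alternative outside two given pairs. For $|A|=4$ this fails only when the pairs are disjoint. Accordingly, the four-element example in \cite{Polyakov} is built from two orders that differ on two disjoint pairs.
\item Theorem~\ref{Th2} below, which gives (iii)$\Rightarrow$(iv), could also be read off from Post's classification. We claim no novelty for its statement.
\end{enumerate}
\end{rems}

\section{Critical sets and the proof of Theorem \ref{Th1}}

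Both of the harder implications use the same notion.

\begin{definition}
Let $D\subseteq C$ and $c\in C\setminus D$. A set $Y\subseteq B$ is \emph{critical} for $(c,D)$ if no member of $D$ agrees with $c$ on all of $Y$, and $Y$ is minimal under inclusion with this property.
\end{definition}

Critical sets exist, because $B$ is finite and $c\notin D$. If $Y$ is critical and $p\in Y$, then by minimality some $d_p\in D$ agrees with $c$ on $Y\setminus\{p\}$, and necessarily $d_p(p)\neq c(p)$. We keep the notation $d_p$ below.

\begin{prop}\label{PropInclusion}
Let a local rule $f$ preserve $D$, and let $Y$ be critical for $(c,D)$. Let $p=\{x,y\}$ and $q=\{u,v\}$ be distinct members of $Y$, labelled so that $c(p)=x$ and $c(q)=v$. Then $\K(x,y)\subseteq\K(u,v)$.
\end{prop}
\begin{proof}
Take $S\in\K(x,y)$. Let the agents in $S$ submit $d_q$ and the others submit $d_p$, and let $e\in D$ be the outcome. Exactly the agents in $S$ select $x$ from $p$, and exactly the same agents select $u$ from $q$. Hence $e(p)=x=c(p)$. On $Y\setminus\{p,q\}$ all agents agree with $c$, and so does $e$. As $e$ cannot agree with $c$ on all of $Y$, we get $e(q)=u$, i.e., $S\in\K(u,v)$.
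\end{proof}

\begin{prop}\label{PropFive}
Let $5\leq|A|<\omega$, let $f$ be a local rule, and let $\{x,y\}$ and $\{u,v\}$ be distinct pairs. If
\begin{equation}\label{incl}
\K(\sigma x,\sigma y)\subseteq\K(\sigma u,\sigma v)\quad\text{for all }\sigma\in S_A,
\end{equation}
then $f$ is neutral.
\end{prop}
\begin{proof}
As $\sigma$ runs through $S_A$, each of $(\sigma x,\sigma y)$ and $(\sigma u,\sigma v)$ visits every ordered pair of distinct alternatives $(|A|-2)!$ times. Therefore
$$
\sum_{\sigma}|\K(\sigma x,\sigma y)|=\sum_{\sigma}|\K(\sigma u,\sigma v)|,
$$
and every inclusion in (\ref{incl}) is an equality. By (\ref{dual}), these equalities persist if we interchange $x$ with $y$ and $u$ with $v$ simultaneously. So we may assume that $v\notin\{x,y\}$.

Choose $w\in A\setminus\{x,y,u,v\}$. The transposition $\tau=(v\,w)$ fixes $x$, $y$ and $u$, so the equalities for $\sigma$ and $\sigma\circ\tau$ give
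$$
\K(\sigma u,\sigma v)=\K(\sigma x,\sigma y)=\K(\sigma u,\sigma w).
$$
Here $(\sigma u,\sigma v,\sigma w)$ is an arbitrary triple of distinct alternatives. Thus $\K(\cdot,\cdot)$ does not depend on its second argument, and by (\ref{dual}) it does not depend on its first either. For $a_1\neq a_2$, $a_3\neq a_4$ and any $z\in A\setminus\{a_1,a_3\}$, we obtain
$$
\K(a_1,a_2)=\K(a_1,z)=\K(a_3,z)=\K(a_3,a_4).
$$
By Proposition~\ref{PropNeutral}, $f$ is neutral.
\end{proof}

We turn to the invariant sets of local neutral rules. Label the two elements of each pair by $0$ and $1$ in any way, so that $C=\{0,1\}^B$. A local neutral rule $f$ then acts in every coordinate by one Boolean function, the indicator of $\K_f$, which we also denote by $f$. This function equals $1$ at $(1,\ldots,1)$ and, by (\ref{dual}), commutes with negation. Both properties are inherited by compositions. A ternary function with these properties is determined by its values at $(1,0,0)$, $(0,1,0)$, $(0,0,1)$. For our four rules these values are
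$$
\mu:\ 0,0,0;\qquad \delta:\ 1,0,0;\qquad \nu:\ 0,1,1;\qquad \lambda:\ 1,1,1.
$$
So, up to the order of its arguments, a ternary local neutral rule is $\mu$, $\delta$, $\nu$ or $\lambda$ according as it has $0$, $1$, $2$ or $3$ winning singletons.

The next statement is noted in \cite{Polyakov}. It is a Boolean form of Pixley's relation between the discriminator, majority and Mal'tsev operations \cite{Pixley}.

\begin{prop}\label{PropMeet}
$\Inv\nu=\Inv\mu\cap\Inv\lambda$.
\end{prop}
\begin{proof}
A set preserved by some rules is preserved by their compositions, so it suffices to check the following identities. Next to each, we evaluate its right-hand side at $(1,0,0)$, $(0,1,0)$, $(0,0,1)$:
\begin{align*}
\mu(x,y,z)&=\nu(\nu(x,y,z),y,z)
 &&\nu(0,0,0),\ \nu(1,1,0),\ \nu(1,0,1);\\
\lambda(x,y,z)&=\nu(x,\nu(y,z,x),\nu(z,x,y))
 &&\nu(1,1,1),\ \nu(0,0,1),\ \nu(0,1,0);\\
\nu(x,y,z)&=\lambda(\mu(x,y,z),y,z)
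 &&\lambda(0,0,0),\ \lambda(0,1,0),\ \lambda(0,0,1).
\end{align*}
These triples are $(0,0,0)$, $(1,1,1)$ and $(0,1,1)$, as required.
\end{proof}

\begin{definition}
The \emph{ternary minors} of a rule $f:C^n\to C$ are the rules
$$
f^\pi(c_1,c_2,c_3)=f(c_{\pi(1)},\ldots,c_{\pi(n)}),\qquad \pi:E_n\to\{1,2,3\}.
$$
\end{definition}

A map $\pi$ is a partition of the agents into three blocks $\pi^{-1}(j)$, which may be empty. If $f$ is local and neutral, then so is $f^\pi$, with $T\in\K_{f^\pi}$ if and only if $\pi^{-1}(T)\in\K_f$. Consequently,
\begin{equation}\label{blocks}
\begin{gathered}
\Inv f^\pi\text{ equals }\Inv\mu,\ \Inv\delta,\ \Inv\nu\text{ or }\Inv\lambda\\
\text{according as $0$, $1$, $2$ or $3$ blocks of $\pi$ are winning.}
\end{gathered}
\end{equation}

\begin{theorem}\label{Th2}
Let $2\leq|A|<\omega$. A local neutral rule $f$ preserves a set $D\subseteq C$ if and only if all its ternary minors do.
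\end{theorem}
\begin{proof}
The ``only if'' part is immediate. Suppose that all ternary minors of $f$ preserve $D$.

\emph{Case 1: some partition into three blocks has an even number of winning blocks.} By (\ref{blocks}) and Proposition~\ref{PropMeet}, $\mu$ preserves $D$. Assume that $c_1,\ldots,c_n\in D$ but $c=f(c_1,\ldots,c_n)\notin D$, and let $Y$ be critical for $(c,D)$. If $Y$ contained three distinct pairs $p,q,r$, then $\mu(d_p,d_q,d_r)\in D$ would agree with $c$ on $Y$. Hence $|Y|\leq2$.

So choice functions have at most four different restrictions to $Y$. That of $c$ does not occur in $D$, which leaves at most three for $c_1,\ldots,c_n$. Choose $e_1,e_2,e_3\in D$ and $\pi:E_n\to\{1,2,3\}$ so that each $c_i$ agrees with $e_{\pi(i)}$ on $Y$. By locality, $f^\pi(e_1,e_2,e_3)\in D$ agrees with $c$ on $Y$, a contradiction.

\emph{Case 2: every partition into three blocks has an odd number of winning blocks.} Put $h(S)=1$ if $S\in\K_f$ and $h(S)=0$ otherwise, and write $\oplus$ for addition modulo $2$. For disjoint $S,T\subseteq E_n$, formula (\ref{dual}) and the assumption of this case give
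$$
h(S\cup T)=1\oplus h(E_n\setminus(S\cup T))=h(S)\oplus h(T).
$$
Therefore
$$
f(c_1,\ldots,c_n)=\bigoplus_{i\in I}c_i,\qquad\text{where } I=\{i:\{i\}\in\K_f\},
$$
and $|I|$ is odd because $h(E_n)=1$. If $|I|=1$, then $f$ preserves every set. Otherwise take distinct $i,j\in I$. The blocks $\{i\}$, $\{j\}$, $E_n\setminus\{i,j\}$ are all winning, so by (\ref{blocks}) the set $D$ is closed under $\lambda(x,y,z)=x\oplus y\oplus z$. Adding two terms at a time, we see that $D$ contains every sum of an odd number of its members. Thus $f$ preserves $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Let $\mathscr D\subseteq\Inv f$ be symmetric, and let $D\in\mathscr D$ be nontrivial; in particular, $D\neq\emptyset$. Let $X$ be the set of pairs on which all members of $D$ agree. Since $D$ is nontrivial, some $c\in C\setminus D$ takes their common values on $X$. On each pair outside $X$, both values occur in $D$. So on every single pair $c$ agrees with some member of $D$, and a critical set $Y$ for $(c,D)$ has at least two elements. Pick distinct $p=\{x,y\}$ and $q=\{u,v\}$ in $Y$, labelled so that $c(p)=x$ and $c(q)=v$.

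Let $\sigma\in S_A$. We have $e_{\sigma^{-1}}(\sigma b)=\sigma(e(b))$ for all $e\in C$ and $b\in B$. Hence $\{\sigma b:b\in Y\}$ is critical for $(c_{\sigma^{-1}},D_{\sigma^{-1}})$, and $c_{\sigma^{-1}}$ selects $\sigma x$ from $\sigma p$ and $\sigma v$ from $\sigma q$. Since $f$ preserves $D_{\sigma^{-1}}\in\mathscr D$, Proposition~\ref{PropInclusion} gives (\ref{incl}). By Proposition~\ref{PropFive}, $f$ is neutral.

(iii)$\Rightarrow$(iv). By Theorem~\ref{Th2} and (\ref{blocks}), $\Inv f$ is the intersection of one or more of $\Inv\delta$, $\Inv\nu$, $\Inv\lambda$, $\Inv\mu$. This list is closed under intersection, because $\Inv\delta=\mathscr P(C)$ and $\Inv\nu=\Inv\mu\cap\Inv\lambda$.

(iv)$\Rightarrow$(i). The four rules are local and neutral, so $\mathscr D_0\subseteq\Inv f$ by Proposition~\ref{PropOpposite}.
\end{proof}

\section{Concluding remarks}

The proof also identifies a rule in (iv) for a given local neutral $f$. Let $N\subseteq\{0,1,2,3\}$ be the set of numbers of winning blocks that occur in partitions of the agents into three blocks. If $2\in N$ or $\{0,3\}\subseteq N$, then $f$ is invariantly equivalent to $\nu$. Otherwise it is invariantly equivalent to $\mu$ if $0\in N$, to $\lambda$ if $3\in N$, and to $\delta$ if $N=\{1\}$.

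The classification of $2$-clones in \cite[Theorem 2]{Polyakov} is bypassed here, not reproved, and it carries information that Theorem~\ref{Th1} does not need. Both halves of our argument use the fact that each choice is between two options. They do not directly apply to choice from larger subsets, an extension proposed in \cite{Polyakov}.

\end{document}
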